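# Exactly optimal threshold blocking of random samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Threshold blocking divides the units of an experiment into groups of at least $k$ units so that the largest within-group distance is as small as possible. The problem is NP-hard even with two covariates, and the algorithms available for large samples guarantee only a constant-factor approximation. We ask whether this hardness survives the act of drawing a sample, and we show that it does not. We give a deterministic algorithm that always returns an optimal blocking. For fixed $k$ and a fixed number of covariates, its expected running time is $O(n\log n)$ on $n$ independent draws from any distribution, with a bound that does not depend on the distribution. The same holds when an adversary chooses the units and each then drops out with a small fixed probability. The blocking also keeps the local guarantee of the standard approximation algorithm. The running time contains an additive term that is doubly exponential in $k^2$. Under standard complexity assumptions, doubly exponential growth in $k$ is unavoidable, and the restriction on the dimension cannot be removed.

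## 1. Introduction

An experimenter who randomizes within groups of similar units must first find the groups. Higgins, Sävje and Sekhon [1] proposed to require at least $k$ units in each group and to minimize the largest within-group distance. They showed that no polynomial-time algorithm comes within a factor less than two of the optimum for $k\ge3$, unless $\mathbf P=\mathbf{NP}$. They therefore gave a 4-approximation, which takes $O(n\log n)$ time when $k$ and the dimension are fixed.

Work on the same problem under the name *$r$-gather* has also concentrated on approximation. For variants that measure a group by its radius, there is a 2-approximation in general metrics [2], a constant-factor approximation in $O(n\log n)$ time in fixed dimension [3], and there are parallel and dynamic algorithms [4]. The diameter version, which is threshold blocking, remains NP-hard for fixed $k\ge 3$ in the Euclidean plane [5]. Exact algorithms rely on special structure, such as connected groups in trees or in graphs of bounded treewidth [6].

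The hard instances are built one unit at a time, and the loss of a single unit can ruin them. Experimental samples are usually drawn from a larger population, or thinned by chance before the experiment begins. This raises a question: is there any population whose *samples* are hard to block?

There is good reason to expect so. Bennett, Reichman and Shinkar [7] showed that coloring, vertex cover, constraint satisfaction and subset sum all stay hard after random deletions, because an instance can be made redundant enough to withstand the damage. The usual routes around worst-case hardness assume more than sampling provides. Classical probabilistic analysis assumes a regular distribution such as the uniform one [8], and smoothed analysis perturbs the coordinates [9]. Sampling leaves every coordinate where the adversary put it.

In this paper, we show that no such population exists when $k$ and the dimension are fixed. An exactly optimal blocking can then be found in expected $O(n\log n)$ time, the same order as the 4-approximation. The population may have atoms, heavy tails or clusters at many scales, and it may change with $n$.

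The reason is that redundancy does not help the adversary here. A unit with many close neighbors is easy to block, so a hard instance needs many units with few neighbors. Sampling is likely to isolate one of those units. That raises the optimal value, and the hard part of the instance ceases to matter.

Three ingredients come from earlier work. Crowded grid cells are used to absorb difficult points in the study of Hamilton cycles in uniform random geometric graphs [10, 11]. Confining the difficulty to small components, which are then searched exhaustively, is the approach of Beck [12]. Our search uses the shifted grids of Hochbaum and Maass [13].

## 2. Blocking a random sample

### 2.1. The bottleneck threshold blocking problem

Let $V$ be a sample of $n$ units with covariates in $\mathbb R^d$. Different units may have the same covariates. The distance $c_{ij}$ is an $\ell_p$ distance with $1\le p\le\infty$. This covers the Euclidean and Chebyshev distances, and the Mahalanobis distance with a fixed matrix.

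Fix $k\ge2$. A *threshold blocking* is a partition of $V$ into blocks of at least $k$ units. Its *cost* is the largest diameter of a block, and $\lambda$ denotes the least possible cost.

The cost says little about densely populated regions. The following property, introduced in [1], protects them.

**Definition 1** *A blocking is locally 4-optimal if every subset of its blocks has cost at most four times the optimal cost for the units in those blocks.*

Let $r_m(i)$ be the distance from $i$ to its $m$th nearest unit, counting $i$ as the first, with $r_m(i)=\infty$ if $m>n$. Put
$$\rho=\max_{i\in V}r_k(i).$$

**Lemma 1 (Higgins, Sävje and Sekhon [1])** *Given the $(k-1)$-nearest neighbor graph, one can find in $O(kn)$ time a threshold blocking that has cost at most $4\rho$ and is locally 4-optimal. Moreover, $\rho\le\lambda\le4\rho$.*

This collects Lemma 2 and Theorems 2–4 of [1]. The cost bound is stated there as $4\lambda$. Its proof joins any two units of a block by at most four nearest neighbor edges, which gives $4\rho$.

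### 2.2. The sampling model

**Definition 2** *Let $0<q\le 1/2$, and let the population be any collection of $N$ units in $\mathbb R^d$. A $q$-random sample is what remains after one of the following:*

1. *(Attrition) Each unit is removed independently with probability $q$.*
2. *(Simple random sampling) A uniformly random set of $qN$ units is removed, where $qN$ is an integer.*

Our bounds hold for every population, so the population may itself be random. In particular, $n$ independent draws from any distribution can be generated by making $2n$ draws and keeping a random half. Given the $2n$ draws, this is a $1/2$-random sample. The same device covers simple random samples that contain less than half of their population.

Simple random sampling is attrition conditioned on exactly $qN$ removals, which is the most likely of the $N+1$ possible numbers. Hence, for any event $\mathcal E$,
$$\Pr\nolimits_{\rm srs}(\mathcal E)\le (N+1)\Pr\nolimits_{\rm attr}(\mathcal E).\tag{1}$$

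Throughout, logarithms are natural, and constants in $O(\cdot)$ depend only on $d$. Arithmetic, rounding and distance evaluations take unit time.

## 3. An exactly optimal blocking algorithm

For $t>0$, the *$t$-cells* are the half-open cubes of the standard grid with side $t/d$. Each has diameter at most $t$. Two cells are *neighbors* if their grid indices differ by at most $8d$ in every coordinate. Points within distance $8t$ of each other lie in neighboring cells. Put
$$\Delta=(16d+1)^d,\qquad K=2\Delta^2k^2 .\tag{2}$$
Every cell has $\Delta\ge17$ neighbors, including itself.

Let $\mathrm{NN}[i]$ consist of $i$ and its $K-1$ nearest units, with ties broken arbitrarily. If $n<K$, let $\mathrm{NN}[i]=V$.

### 3.1. The algorithm

1. If $n<k$, report that no blocking exists. Otherwise compute the sets $\mathrm{NN}[i]$ and $\rho$. If $\rho=0$, return the classes of units with identical covariates.

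2. Call $i$ *exposed* if $r_K(i)>\rho$. Join two exposed units when their distance is at most $8\rho$. The connected components are the *clusters*.

3. Give each exposed unit $i$ the following options. It may *pass*, at price $r_K(i)$. Or it may *claim* a set $S$ with $i\in S\subseteq\mathrm{NN}[i]$ and $k\le|S|\le2k-1$, at a price equal to the diameter of $S$. Discard options priced above $4\rho$.

   A *plan* for a cluster chooses one option for each of its units so that any two claimed sets are equal or disjoint. For each cluster, find a plan whose highest price is smallest. Let $\tau$ be the maximum of $\rho$ and all chosen prices, and let $\mathbf F$ be the family of claimed sets.

4. Start with all units unassigned. Call a $\rho$-cell *short* if it currently has between $1$ and $k-1$ unassigned units.

   a) While some short cell has an unassigned unit that belongs to a set of $\mathbf F$, make that set a block.

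   b) While some short cell remains, take an unassigned unit $i$ in it. Find a cell containing at least $K/\Delta$ members of $\mathrm{NN}[i]$. Form a block from $i$ and $k-1$ of those members that are unassigned.

   c) In each cell, make the remaining units, if any, a block.

5. Call all blocks and their units *active*. While some active block contains a unit that has fewer than $k$ active units within distance $\tau/4$, itself included, *freeze* that block, so that it and its units are no longer active. Return the frozen blocks, together with the blocking of the remaining active units given by Lemma 1.

Informally, only the exposed units need careful treatment. The third step serves them as cheaply as possible, which gives a lower bound on $\lambda$. The fourth step attains that bound by letting crowded cells supply partners to everyone else. The fifth step refines the blocking where the data are dense. The algorithm uses no knowledge of the population or of $q$.

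### 3.2. Validity and optimality

The results of this subsection hold for every sample with $n\ge k$. They are immediate when $\rho=0$, so assume $\rho>0$.

**Lemma 2** *Every cluster has a plan, and $\tau\le\lambda$. Distinct sets of $\mathbf F$ are disjoint.*

*Proof.* Take an optimal blocking and split its blocks until each has between $k$ and $2k-1$ units. Let an exposed unit $i$ pass if $r_K(i)\le\lambda$. Otherwise its block lies within distance $\lambda<r_K(i)$ of $i$, and hence inside $\mathrm{NN}[i]$. In that case let $i$ claim its block. This gives every cluster a plan with prices at most $\lambda\le4\rho$. As $\rho\le\lambda$, we get $\tau\le\lambda$.

If sets claimed by $i$ and $j$ intersect, then $c_{ij}\le8\rho$. The two units are then in the same cluster, so the sets are equal. □

**Lemma 3** *The fourth step can be carried out, and it produces a threshold blocking of cost at most $\tau$.*

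*Proof.* Each block formed in (a) or (b) is prompted by an unassigned unit in a short cell. Charge the block to that cell. A short cell has at most $k-1$ unassigned units, and each block charged to it uses one of them. So no cell is charged more than $k-1$ times.

Suppose that all blocks formed so far have diameter at most $\tau\le4\rho$. Each then lies in the neighbors of the cell it is charged to, and each has at most $2k-1$ units. Every cell therefore contains at most
$$\Delta(k-1)(2k-1)\tag{3}$$
assigned units.

In (a), the sets of $\mathbf F$ are disjoint and have diameter at most $\tau$. Each is wholly unassigned when it is used.

In (b), we show by induction that each new block exists, has diameter at most $\tau$, and makes no new cell short. By the induction hypothesis, the cell of the chosen unit $i$ was short when (a) ended. Thus $i$ belongs to no set of $\mathbf F$. It either passed or is not exposed, and in both cases $r_K(i)\le\tau$.

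The $K$ members of $\mathrm{NN}[i]$ then lie in at most $\Delta$ cells, so some cell $Q$ holds at least $K/\Delta=2\Delta k^2$ of them. By (3), the number of these that are unassigned is at least
$$2\Delta k^2-\Delta(k-1)(2k-1)=\Delta(3k-1)\ge2k.$$
Hence $Q$ is not the cell of $i$, the block can be formed, and $Q$ does not become short. The $k-1$ borrowed units are within $\tau$ of $i$ and within $\rho\le\tau$ of each other. This completes the induction.

After (b), each cell has either no unassigned units or at least $k$. The blocks of (c) are therefore large enough, and their diameters are at most $\rho$. □

**Theorem 1 (Optimality)** *On every sample, the algorithm returns a threshold blocking that has cost exactly $\lambda$ and is locally 4-optimal.*

*Proof.* Lemmas 2 and 3 give $\tau=\lambda$. When freezing stops, every active unit has at least $k$ active units within distance $\lambda/4$. Lemma 1 therefore blocks the active units at cost at most $\lambda$, and the output is optimal.

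Consider a nonempty subset of the output blocks, with union $V_{sub}$. If none of them is frozen, the local guarantee follows from Lemma 1. Otherwise consider the one that was frozen first. Just before it was frozen, all of $V_{sub}$ was active. That block thus contains a unit with fewer than $k$ units of $V_{sub}$ within distance $\lambda/4$. Every blocking of $V_{sub}$ consequently costs more than $\lambda/4$, while ours costs at most $\lambda$. □

### 3.3. Complexity

**Lemma 4** *All steps except the third take $O(k^2n\log n)$ time. The third step handles a cluster of $m$ units in time at most $\exp(a\,m^{d/(d+1)})$, where $a=O(k^4)$. The algorithm uses $O(k^2n)$ space.*

*Proof.* See Appendix A. □

The search time is subexponential in the size of a cluster. We will show that this size has an exponential tail. The scale $\rho$ is random, so we fix its value first.

For a scale $t>0$ and a population unit $x$, let $B(x)$ be the set of population units within distance $t$ of $x$, including $x$. For an integer $M\ge1$, call $x$ *$M$-thin* if $|B(x)|\le M$. Call a $t$-cell $M$-thin if it contains an $M$-thin unit. These notions depend on the population and on $t$, but not on the sample.

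We use two simple facts. Any $j$ cells include at least $j/\Delta$ that are pairwise not neighbors. If $x$ and $y$ lie in cells that are not neighbors, then $B(x)$ and $B(y)$ are disjoint.

**Lemma 5** *If at least $j$ of the $t$-cells are $M$-thin, then under attrition*
$$\Pr(\rho=t)\le\exp(-q^Mj/\Delta).\tag{4}$$

*Proof.* Choose at least $j/\Delta$ thin units whose sets $B(x)$ are disjoint. Each is the only sampled member of $B(x)$ with probability at least $(1-q)q^{M-1}\ge q^M$, and these events are independent. If one of them occurs, then $\rho\ge r_k(x)>t$. □

Let $L$ be the size of the largest cluster and $X$ the number of exposed units. Set both to zero if the algorithm stops in the first step.

**Lemma 6** *Let $\gamma=q^{4K}/(2\Delta K)$. For a $q$-random sample from any population and every integer $m\ge1$,*
$$\Pr(L\ge m)\le N^4e^{-\gamma m}.\tag{5}$$

*Proof.* Consider attrition, and fix a positive distance $t$ between two population units. We show that
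$$\Pr(\rho=t,\ L\ge m)\le Ne^{-\gamma m}.\tag{6}$$
There are at most $N^2/2$ choices of $t$, so (6) and (1) imply the lemma.

Put $M=4K$ and $h=\lceil m/K\rceil$. If at least $h/2$ cells are $M$-thin, then (6) follows from Lemma 5. Assume that fewer than $h/2$ are.

Call a cell *depleted* if it is not $M$-thin and it contains a population unit $x$ such that fewer than $K$ members of $B(x)$ are sampled. We first bound the probability of this event. By Hoeffding's inequality and $q\le1/2$, a fixed set of $M$ population units has fewer than $M/4=K$ sampled members with probability at most $e^{-M/8}$.

- If the cell has at least $M$ population units, they all belong to $B(x)$ for every $x$ in the cell. One application of the inequality suffices.
- If the cell has fewer than $M$ population units and is not thin, we apply the inequality to each $B(x)$ and take a union bound.

Since $M\ge32\Delta^2$, every cell is depleted with probability at most
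$$Me^{-M/8}\le e^{-M/16}\le e^{-2\Delta^2}.\tag{7}$$
For cells that are pairwise not neighbors, these events are independent.

Now suppose that $\rho=t$ and $L\ge m$. A cell containing an exposed unit has fewer than $K$ sampled units, so the largest cluster meets at least $h$ cells. These cells are connected under the neighbor relation, and we can choose a connected set of exactly $h$ of them. Each contains an exposed unit and is therefore thin or depleted. More than $h/2$ of them must be depleted.

A connected set of $h$ populated cells can be described by a starting cell and a walk around a spanning tree. There are thus at most $N\Delta^{2h}$ such sets. Each has at most $2^h$ subsets, and a subset of more than $h/2$ cells includes at least $h/(2\Delta)$ that are pairwise not neighbors. By (7),
$$\Pr(\rho=t,\ L\ge m)\le N\big(2\Delta^2e^{-\Delta}\big)^h\le Ne^{-h}\le Ne^{-\gamma m}.\qquad\square$$

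The largest cluster therefore has logarithmic size with high probability. We also need exposed units to be rare.

**Lemma 7** *For a $q$-random sample from any population, $\mathrm E[X]\le(K/q)^{O(K)}N^{3/4}$.*

*Proof.* This follows from Lemma 5 with $M$ of order $\log N$. The details are in Appendix B. □

**Theorem 2 (Complexity)** *On a $q$-random sample from any population of $N$ units in $\mathbb R^d$, the expected running time of the algorithm is at most*
$$O(k^2N\log N)+\exp\big(q^{-O(k^2)}\big).\tag{8}$$

*Proof.* By Lemma 4, it remains to bound the time $W$ spent in the third step, and $W\le X\exp(aL^{d/(d+1)})$.

Put $b=a^{d+1}(48/\gamma)^d$. Then
$$aL^{d/(d+1)}\le\gamma L/48+b.$$
Indeed, if the left side exceeds $\gamma L/48$, then $L^{1/(d+1)}<48a/\gamma$, and the left side is below $b$.

Split the expectation at $L=m_0=6\gamma^{-1}\log N$. Using $X\le N$ and Lemma 6,
$$
\mathrm E[W]\le e^b\Big(N^{1/8}\,\mathrm E[X]+\sum_{m_0<m\le N}N^5e^{-47\gamma m/48}\Big)
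\le e^bN^{1/8}\big(\mathrm E[X]+1\big).
$$
By Lemma 7, this is at most $DN^{7/8}$, where
$$\log D=b+O\big(K\log(K/q)\big)\le q^{-O(k^2)}.$$
Finally, $DN^{7/8}\le N+D^8$. □

**Corollary 1** *Fix $k$ and $d$. An optimal threshold blocking of $n$ independent draws from any distribution on $\mathbb R^d$ can be found in $O(n)$ space and expected $O(n\log n)$ time. The constants do not depend on the distribution.*

**Remark 1** *The parameters need not be constant. The second term of (8) is at most $N$ when $k^2\log(1/q)$ is below a small multiple of $\log\log N$.*

**Remark 2** *Theorem 2 does not solve a given worst-case sample. Removing units at random changes the optimal cost, possibly by a large factor. The algorithm is optimal for the units that are actually in the experiment.*

**Remark 3** *Lemma 2 holds for any $K\ge k$. The large value in (2) is needed only to guarantee that the fourth step succeeds and that the clusters are small. An implementation can start with a small $K$ and increase it. Any blocking of cost $\tau$ found along the way is certified to be optimal.*

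## 4. Limits of exact blocking

Corollary 1 fixes both the block size and the dimension, and the second term of (8) grows very quickly with $k$. These features belong to the problem. In this section, algorithms may be randomized and time is measured in bit operations.

The first result assumes the randomized exponential time hypothesis [14]: for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\epsilon v})$.

**Theorem 3 (Block size)** *Under this hypothesis, there is a constant $C$ with the following property. Let $k=\lceil C\log\log n\rceil$. No algorithm blocks $n$ independent draws in the Euclidean plane optimally, or within a factor less than $\sqrt2$, in expected time bounded by one polynomial in $n$ for all distributions.*

*Proof.* See Appendix C. □

For independent draws, the additive term in (8) is $\exp(2^{O(k^2)})$. Theorem 3 shows that it cannot be replaced by $\exp(2^{o(k)})$, even as a factor multiplying a polynomial in $n$. In the plane, the largest tractable block size thus lies between constant multiples of $\sqrt{\log\log n}$ and $\log\log n$.

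**Theorem 4 (Dimension)** *Let $k=3$ and use the Chebyshev distance in $O(\log N)$ dimensions. There is a constant $q>0$ such that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no algorithm achieves a factor less than two in expected polynomial time for all populations under attrition at rate $q$.*

*Proof.* See Appendix D. □

The two proofs follow the two strategies of [7] for making a reduction withstand deletions. The first replicates points, and the second starts from a problem with a gap.

## 5. Discussion

For a fixed block size and dimension, the NP-hardness of threshold blocking depends on control over exactly who is in the sample. Any fixed rate of random attrition takes that control away, and the optimum can then be computed in the same order of expected time as the approximation of [1].

The argument uses both of the modeling choices made in [1]. Because block sizes are only bounded below, a crowded cell can lend units without causing a divisibility problem elsewhere. Because the objective is a bottleneck, one isolated unit relaxes the problem for all others. We do not know whether the result extends to fixed-sized blocks or to the average distance. We also leave open the gap between $k$ and $k^2$ in the double exponent.

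Our results are asymptotic. The constants in (2) and (8) are far too large to promise good running times at realistic sample sizes, and we have not implemented the algorithm. Whether the certificate in Remark 3 is usually found with a small $K$ is an empirical question.

## Appendices

### A. Subroutines and proof of Lemma 4

*First, second and fourth steps.* In fixed dimension, all $K$-nearest neighbor lists can be computed in $O(Kn\log n)$ time and $O(Kn)$ space [15, 16]. Coincident units are first merged by sorting and then restored. The nonempty cells and their neighbors are also found by sorting.

A cell holds fewer than $K$ exposed units, so the clusters are found with $O(\Delta Kn)$ comparisons. In the fourth step, we keep a count of unassigned units for each cell and a queue of short cells. Each block in (a) or (b) then takes $O(K)$ time.

*Third step.* Let the cluster have $m$ units, and put $\ell=\lceil m^{1/(d+1)}\rceil$. For $s\in\{0,\dots,\ell-1\}$, let $Z_s$ be the set of its units that have some coordinate $x$ with
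$$\lfloor x/(8\rho)\rfloor\equiv s\pmod \ell .$$
A unit belongs to at most $d$ of these sets, so we can choose $s$ with $|Z_s|\le dm/\ell$.

The other units of the cluster fall into boxes separated by half-open slabs of width $8\rho$. Units in different boxes are more than $8\rho$ apart, so their options never conflict. Each box consists of at most $(8d\ell)^d$ cells and holds at most $K(8d\ell)^d$ units of the cluster.

A unit has at most $2^K$ options. Enumerate the consistent choices for $Z_s$. For each of them, optimize every box separately by enumeration, subject to consistency with $Z_s$. This finds an optimal plan in time
$$2^{Kdm/\ell}\cdot2^{K^2(8d\ell)^d}\cdot(Km)^{O(1)}\le\exp\big(O(K^2m^{d/(d+1)})\big).$$
Only the current and best choices are stored, which takes $O(Km)$ space.

*Fifth step.* Use $(\tau/4)$-cells. A unit cannot cause a freeze while its cell has at least $k$ active units. When a cell first has fewer, possibly at the start, give each of its active units a counter of the active units within distance $\tau/4$. Initialize the counter by scanning the neighboring cells, and decrease it as units become inactive.

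Each cell receives at most $k-1$ counters. Each unit is therefore scanned at most $\Delta(k-1)$ times and causes at most $\Delta(k-1)$ updates. Freezing takes $O(kn)$ time after sorting. The final call to Lemma 1, including its nearest neighbor graph, takes $O(kn\log n)$ time. □

### B. Proof of Lemma 7

Let $M=\lfloor\log N/(2\log(1/q))\rfloor$, so that $M\le\log N$ and
$$q^{M+1}<N^{-1/2}\le q^M.$$
If $M<K$, then $X\le N<q^{-2K}$ and we are done. Assume $M\ge K$.

For each population unit, fix a list of the $M$ population units nearest to it. Call the unit *unlucky* if fewer than $K$ of them are sampled. In both sampling models, $j$ specified units are all removed with probability at most $q^j$. The expected number of unlucky units is therefore at most
$$N\binom MKq^{M-K}\le q^{-K-1}N^{1/2}(\log N)^K.\tag{9}$$

An exposed unit that is not unlucky has $K$ sampled units on its list, and they are not all within distance $\rho$. It is therefore $M$-thin at scale $\rho$.

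Let $T(t)$ be the number of $M$-thin population units at scale $t$, and put $T_0=4\Delta MN^{1/2}\log N$. A thin cell contains at most $M$ population units, so there are at least $T(t)/M$ thin cells. If $T(t)>T_0$, Lemma 5 gives $\Pr(\rho=t)\le N^{-4}$ under attrition.

Sum over the at most $N^2/2$ positive distances $t$ and apply (1). In both models, $\rho$ equals a positive distance with $T(\rho)>T_0$ with probability at most $1/N$. Together with (9) and $X\le N$, this gives
$$\mathrm E[X]\le q^{-K-1}N^{1/2}(\log N)^K+4\Delta N^{1/2}(\log N)^2+1.$$
The lemma follows from $(\log N)^K\le(4K)^KN^{1/4}$. □

### C. Proof of Theorem 3

The construction encodes a load balancing problem on a graph, in the manner of the hardness proof in [17].

*The sites.* A 3-SAT formula on $v$ variables can be converted in polynomial time into an equisatisfiable formula with the following properties [18]. Its variable–clause incidence graph is planar, each clause has two or three literals, and each variable occurs twice positively and once negatively.

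A planar graph of maximum degree at most four can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths [19]. Draw the incidence graph in this way. Refine the grid so that every path has an interior grid point, and scale it so that the spacing is $2$.

Place a *source* at every grid point used by the drawing and a *sink* at the midpoint of every grid segment used. There are $m\le v^{O(1)}$ sites in all. A sink is at distance $1$ from its two sources. All other pairs of sites are at least $\sqrt2$ apart. Assign weights as follows.

| Site | Weight |
|---|---|
| Source at a variable or a three-literal clause | 1.35 |
| Any other source | 1.10 |
| Sink next to a variable, on its negative path | 0.10 |
| Any other sink | 0.40 |

*Blockings and assignments.* Suppose that each site of weight $w$ holds between $(w-0.01)k$ and $(w+0.01)k$ units. Define the *deficit* of a sink as $k$ minus its number of units. We claim that $\lambda\le1$ if and only if each sink can be assigned to one of its two sources so that the total deficit assigned to each source is at most the number of units there.

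Given such an assignment, complete each sink to a block of size $k$ with units from its source. The remaining units of a source join one of its blocks. If it has none, they number at least $k$ and form their own block.

Conversely, take a blocking of cost at most $1$, and choose for each sink a block that meets it. This block meets exactly one source and no other sink. It contains at least as many units from that source as the deficit of the sink. Assign the sink to that source. The chosen blocks are distinct, so the claim follows.

*Assignments and satisfiability.* The deficits lie in $[0.59k,0.61k]$ or $[0.89k,0.91k]$. Hence:

- A source of weight 1.10 can accept any one sink, but not two.
- A source of weight 1.35 can accept any one sink, or two sinks of weight 0.40, and nothing more.

Each path has one more sink than it has interior sources. It must therefore hand an end sink to its variable or to its clause, and either one suffices. A variable can accept both positive paths or the negative path, but not paths of both signs. A clause can accept any proper subset of its paths, but not all of them.

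Given a satisfying assignment, hand the paths of true literals to their variables and the others to their clauses. Conversely, in a feasible assignment every clause has a path that is handed to its variable, and these literals can all be made true at once. So $\lambda\le1$ if the formula is satisfiable, and $\lambda\ge\sqrt2$ otherwise.

*The distribution.* Let $n=\lceil e^{\sqrt v}\rceil$, so that $k=\lceil C\log\log n\rceil\ge(C/2)\log v$. Give each site of weight $w$ probability $wk/n$, and put the remaining probability on one distant point. For large $v$, that point has probability at least $1/2$.

By Chernoff's bound, the count at a given site is more than $0.01k$ from its mean with probability at most $2e^{-ck}$, for an absolute constant $c>0$. If $C$ is large enough, then with probability tending to one all $m$ counts are in range and the distant point receives at least $k$ units.

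Suppose that an algorithm as in the theorem exists. Draw the sample, run the algorithm for ten times its expected time bound, and accept if it returns a blocking of cost below $\sqrt2$. This decides the formula with bounded error in time $n^{O(1)}=e^{O(\sqrt v)}$, contrary to the hypothesis. □

### D. Proof of Theorem 4

Petrank [20] proved that there are constants $B$ and $\delta_0>0$ for which the following is NP-hard. Given an instance of three-dimensional matching in which each element lies in at most $B$ triples, decide whether there is a perfect matching or every matching misses at least a fraction $\delta_0$ of the elements.

*The graph.* Apply the standard reduction to triangle partition [21]. Start with one vertex per element. For each triple $\{x_1,x_2,x_3\}$, add a triangle $z_1z_2z_3$. For each $j$, also add two adjacent vertices, both joined to $x_j$ and $z_j$. The resulting graph $G$ has bounded degree and no clique of four vertices. Its number of vertices, $s$, is at most $1+3B$ times the number of elements.

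The nine new vertices of a triple can be covered by disjoint triangles in exactly two ways. One uses all three elements and the other uses none. A perfect matching thus gives a partition of $G$ into triangles.

Conversely, suppose that a packing of triangles misses $j$ vertices. Take the triples whose nine vertices are all covered and which use their elements. They form a matching that misses at most $3j$ elements. In the negative case, every packing therefore misses at least $\delta s$ vertices, for a rational constant $0<\delta\le 1$.

*The population.* Let $q=\delta/20$. To define one coordinate, choose a uniformly random set $Z$ of vertices, and give each vertex the smaller of $2$ and its graph distance to $Z$. Adjacent vertices differ by at most $1$. Nonadjacent vertices $x$ and $y$ differ by $2$ if $Z$ contains $x$ and avoids $y$ and its neighbors. As the degrees are bounded, this has probability bounded away from zero.

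With $O(\log s)$ independent coordinates, all nonadjacent pairs are at Chebyshev distance $2$ with probability tending to one. Add $\lceil5qs\rceil$ *spare* units at $(1,\dots,1)$. They are within distance $1$ of every unit.

*The sample.* We may assume that $s$ is large. With probability tending to one, attrition removes at most $2qs$ vertices of $G$ and leaves at least $4qs+3$ spares.

In the positive case, complete each partly removed triangle with at most two spares, and make the remaining spares a block. Then $\lambda\le1$.

In the negative case, suppose that a blocking has cost below $2$. Its blocks without a spare are triangles of $G$, and each other block contains at most three vertices of $G$. This gives a packing that misses at most
$$2qs+3\lceil5qs\rceil\le17qs+3<\delta s$$
vertices, a contradiction. Hence $\lambda=2$.

An algorithm with a factor less than two, stopped after ten times its expected time bound, would distinguish the two cases with bounded error in polynomial time. □
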